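\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumitem,times}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W_2}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{\Large Causal Effect Maps Exist Only over an Interval}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Kong and Wang defined a causal effect for outcomes that are distributions on an interval. It compares two Wasserstein barycentres, and it is also an average of individual effects. We ask which other ground spaces carry such an effect, and prove that no other proper geodesic space does. On these spaces, a continuous contrast of barycentres that is an average of individual effects, or that merely has an unbiased estimator in a randomized experiment of some finite size, cannot tell a distribution from the point mass at its Fr\'echet mean. On a branching tree or a closed manifold it is identically zero. This follows from a classification of the continuous functions of a Wasserstein barycentre that have unbiased estimators. For distributions on $\R^p$, $p\ge2$, we show that the individual-level interpretation cannot hold even approximately, with a constant free of $p$. For outcomes in a general metric space, we prove without curvature assumptions that a Lipschitz effect with this interpretation is the ordinary average effect on a Euclidean coordinate.
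\end{abstract}

\section{Introduction}

The average causal effect on a real outcome has two readings. It compares the typical outcome under treatment with the typical outcome under control, and it averages the effects on individuals. \citet{LKW} retained both readings for outcomes that are distributions on an interval, with the Wasserstein barycentre as the typical outcome. They listed four desiderata for a causal effect and showed that their \emph{causal effect map}, a difference of quantile functions, meets them all. Two of their three motivating examples, however, do not involve an interval.

\begin{example}[Cells and microbes]\label{ex:main}
In a study of cellular differentiation, a tissue sample is a distribution of expression levels in $\R^p$. In a metagenomic study, a microbial community is a distribution on a phylogenetic tree. In either case an exposure may change the shape of the distribution without moving its centre, for instance by splitting one cell type into two.
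\end{example}

Quantile functions are unavailable here, but the desiderata do not mention quantiles. It is therefore natural to ask: \emph{on which ground spaces can the desiderata be met, and by which effects?} To our knowledge this question has not been posed. We answer it for continuous effects over all proper geodesic ground spaces.

Causal inference for non-Euclidean outcomes has developed in several directions. \citet{Shin} use the distance between Fr\'echet means, and \citet{Song} compare distance profiles. \citet{Kurisu} use the geodesic between the means and obtain double robustness under a law of iterated Fr\'echet expectations. These papers construct effects and do not determine which effects are possible. In optimal transport, the line is known to be exceptional for the isometries of the Wasserstein space \citep{Kloeckner,MetricConvex}, and there are strong obstructions to metric embeddings in higher dimensions \citep{ANN,LM}. A causal contrast need not control distances, so those results do not settle our question.

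The closest result is due to \citet{CSS}. Working with configurations of finitely many particles, they show that over a Hilbert space of dimension at least two, a continuous geodesically convex functional is convex along every coupling. Continuous law-invariant linear functionals depend only on the expectation \citep[see][]{Bellini}. Together these facts give the case of $\R^p$ and degree one in Theorem~\ref{thm:main} below. We also use particle configurations, but we have no linear structure on the ground space.

Our contributions are as follows. First, we relax the individual-level interpretation to the existence of an unbiased estimator from any fixed number of units. We classify the continuous functions of the barycentre with this property over every proper geodesic space that is not an interval. Curvature is unrestricted, and geodesics may branch or be non-unique. For the cells in Example~\ref{ex:main}, only the mean expression vector survives. For the microbes, nothing does.

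Second, we show that the obstruction in $\R^p$ is stable. An effect that responds to shape violates the individual-level interpretation by a fixed fraction of that response. The fraction does not depend on $p$, and the effect need not even be measurable.

Third, we treat outcomes in a general metric space. We prove a splitting theorem with no curvature bound. We also show that the law of iterated Fr\'echet expectations holds only on convex subsets of Hilbert spaces.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} contains the results for distributions and Section~\ref{sec:general} those for general outcomes. Section~\ref{sec:discussion} discusses their scope. The proofs are in the Supplementary Material that follows the references.

\section{Background}\label{sec:background}

\subsection{The potential outcomes framework}

Each unit has potential outcomes $Y(1)$ and $Y(0)$ in a metric space $(\M,d)$. A \emph{population} is a finitely supported probability measure $P$ on $\M$, and $[y]$ is the population concentrated at $y$. Put
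\[
F_P(z)=\int d^2(z,y)\dd P(y),\qquad V(P)=\inf_{z\in\M}F_P(z).
\]
A \emph{barycentre} of $P$ is a minimizer of $F_P$. The following is assumed throughout.

\begin{assumption}[Existence]\label{as:exist}
Every population on $\M$ has at least one barycentre.
\end{assumption}

Call a law of $(Y(1),Y(0))$ \emph{admissible} if it has finite support and its marginals have unique barycentres, denoted by $\mu_1$ and $\mu_0$. We impose requirements only on admissible laws, so our negative results apply to every larger model.

\subsection{Wasserstein space}

The \emph{ground space} $\X$ is a proper geodesic metric space: closed balls are compact, and any two points are joined by a geodesic, meaning an isometric copy of a segment. Examples are closed convex subsets of $\R^p$, complete connected Riemannian manifolds and finite metric trees. We call $\X$ an \emph{interval} if it is isometric to a convex subset of $\R$. A \emph{cut point} is a point whose removal disconnects $\X$.

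The space $\W(\X)$ consists of the probability measures on $\X$ with a finite second moment. Its metric $W_2(\mu,\nu)$ is the least $L^2$ norm of $d(Z,Z')$ over couplings $Z\sim\mu$, $Z'\sim\nu$. The $L^\infty$ norm gives $W_\infty$. Assumption~\ref{as:exist} holds for $\X$ by compactness and for $\W(\X)$ by \citet{LL}.

There are two levels of averaging. A population of distributions has a barycentre in $\W(\X)$. A single distribution $\mu$ has a Fr\'echet mean in $\X$, that is, a minimizer of $x\mapsto W_2(\delta_x,\mu)$. We call such a point a \emph{centre} of $\mu$. In $\R^p$ it is the expectation $\bar\mu$.

\section{Causal Effects on Distributions over a General Ground Space}\label{sec:main}

\subsection{Definition of causal effects}

The desiderata of \citet[Section 3.1]{LKW} ask that the effect (a) vanish when $\mu_1=\mu_0$, (b) give the usual average effect for point-mass outcomes, (c) be a comparison of $\mu_1$ with $\mu_0$, and (d) be the mean of the individual effects. Requirements (a) and (c) say that the effect is $D(\mu_1,\mu_0)$ for a \emph{contrast} $D$, that is, a map from $\M\times\M$ to a real vector space with $D(y,y)=0$. We call $D$ \emph{faithful} if it vanishes only on the diagonal. The next definition contains (d) and its relaxations.

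\begin{definition}\label{def:degree}
A contrast $D$ has \emph{degree at most $m$} if there is a function $H$ such that, under every admissible law,
\[
D(\mu_1,\mu_0)=\E\,H\{Y_1(1),Y_1(0),\dots,Y_m(1),Y_m(0)\}
\]
for $m$ independent units. A function $\phi$ on $\M$ has \emph{degree at most $m$} if there is a kernel $h$ on $\M^m$ such that
\begin{equation}\label{eq:degree}
\phi(b)=\int h\dd P^{\otimes m}
\end{equation}
whenever the population $P$ has the unique barycentre $b$. Contrasts and functions of degree at most one are called \emph{collapsible}.
\end{definition}

Degree is the classical notion of \citet{Halmos}, and the word collapsible is borrowed from epidemiology \citep{GRP}. When $m=1$, degenerate laws force $H=D$ and $h=\phi$, so collapsibility is exactly desideratum (d). If a randomized experiment on $m$ units has an unbiased estimator of $D(\mu_1,\mu_0)$, then $D$ has degree at most $m$: take for $H$ the conditional expectation of the estimator given all potential outcomes.

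\begin{proposition}\label{prop:reduce}
If $D$ has degree at most $m$, then so do $D(\cdot,y)$ and $D(y,\cdot)$ for every $y$. A contrast is collapsible if and only if $D(y_1,y_0)=\phi(y_1)-\phi(y_0)$ for a collapsible function $\phi$.
\end{proposition}

Over an interval, the causal effect map is $\Delta^\lambda=(\mu_1^{-1}-\mu_0^{-1})\circ\lambda\in L^2(\lambda)$, where $\mu^{-1}$ is the quantile function of $\mu$ and $\lambda$ is a fixed continuous distribution function. It is continuous, faithful and collapsible \citep[Theorem 1 and Proposition 2]{LKW}. It is also universal.

\begin{proposition}\label{prop:interval}
If $\X$ is an interval, the collapsible contrasts on $\W(\X)$ are exactly the linear images of $\Delta^\lambda$.
\end{proposition}

\subsection{Classification}

Our main result covers every other ground space.

\begin{theorem}\label{thm:main}
Let $\X$ be a proper geodesic space that is not an interval, let $m\ge1$, and let $\phi:\W(\X)\to\R$ be continuous.
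\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $\phi$ has degree at most $m$ if and only if
\begin{equation}\label{eq:rep}
\phi(\mu)=\int_{\X^m}k\dd\mu^{\otimes m}
\end{equation}
for a continuous $k:\X^m\to\R$ that is collapsible on $\X$ in each argument.
\item In that case, $\phi(\mu)=\phi(\delta_x)$ for every $\mu$ and every centre $x$ of $\mu$.
\item If in addition $\X$ has a cut point, then $\phi$ is constant.
\end{enumerate}
\end{theorem}

No regularity is required of the estimator $h$. When $\X\subset\R^p$ is closed and convex, the functions \eqref{eq:rep} are the polynomials of degree at most $m$ in $\bar\mu$. Thus if $\X$ has dimension at least two, the total variance of the barycentre has no unbiased estimator at any sample size, although in dimension one it has an unbiased estimator from two units. For general $\X$, Theorem~\ref{thm:split} identifies the Lipschitz collapsible functions as Euclidean coordinates.

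\begin{corollary}\label{cor:blind}
Suppose that $\X$ is not an interval. Let $D$ be a continuous contrast of finite degree on $\W(\X)$, with values in a normed space. Then
\[
D(\mu_1,\mu_0)=D(\delta_{x_1},\delta_{x_0})
\]
for all centres $x_1$ of $\mu_1$ and $x_0$ of $\mu_0$. If $\X$ is a tree with a branch point or a closed Riemannian manifold, then $D\equiv0$.
\end{corollary}

In Example~\ref{ex:main} with $p\ge2$, desideratum (b) therefore leaves only $\bar\mu_1-\bar\mu_0$ for the cells.

\begin{corollary}\label{cor:dichotomy}
For a proper geodesic space $\X$, and contrasts with values in normed spaces, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\X$ is an interval;
\item $\W(\X)$ has a continuous, faithful and collapsible contrast;
\item the contrast $W_2^2(\mu_1,\mu_0)$ has finite degree;
\item $\W(\X)$ has a continuous, faithful contrast of finite degree.
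\end{enumerate}
\end{corollary}

The proof starts from populations in which almost all units have the same discrete outcome. Their barycentres can be computed one atom at a time, which gives linear relations for $h$. Since \eqref{eq:degree} is polynomial in $P$, these relations persist when the dominant outcome is removed. They say that the response of $h$ to moving one atom is unaffected by small motions of the others. If atoms can pass around each other, the response is the same wherever the others lie, and this leads to \eqref{eq:rep}. On an interval the response may depend on the rank of the atom, which is how quantiles enter. Trees also obstruct passing, so spaces with cut points need a separate argument.

\begin{remark}[Outcomes with densities]
The discrete outcomes in the proof are not the source of the obstruction. Let $\X\subset\R^p$ be a compact convex body and $\mathcal D\subset\W(\X)$ a dense set of absolutely continuous distributions. Populations on $\mathcal D$ have unique barycentres \citep{AC}. Suppose that a continuous $\phi$ satisfies \eqref{eq:degree} only for these populations. The symmetrized kernel is bounded, by \eqref{eq:polar} below. For each $\nu$, fix a sequence $\nu^n\to\nu$ in $\mathcal D$, and define a kernel on $\W(\X)^m$ as the limit of $h(\nu_1^n,\dots,\nu_m^n)$ along a fixed free ultrafilter. If $P$ has a unique barycentre, the barycentres of the approximating populations converge to it by compactness. Hence $\phi$ has degree at most $m$.
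\end{remark}

\subsection{Approximate individual-level interpretation}

One might settle for an effect $\phi(\mu_1)-\phi(\mu_0)$ that is close to the average of the individual effects. The natural unit for the error in each arm is the between-unit standard deviation $V(P)^{1/2}$.

\begin{theorem}\label{thm:robust}
There is an absolute constant $C$ with the following property. Let $p\ge2$, and let $\phi$ be any map from $\W(\R^p)$ to a normed space. Suppose that
\begin{equation}\label{eq:approx}
\Big\|\phi(b)-\int\phi\dd P\Big\|\le\varepsilon\,V(P)^{1/2}
\end{equation}
for every population $P$ with at most three atoms and a unique barycentre $b$. Then
\[
\|\phi(\mu)-\phi(\delta_{\bar\mu})\|\le C\varepsilon\,W_2(\mu,\delta_{\bar\mu})\qquad\text{for all }\mu\in\W(\R^p).
\]
\end{theorem}

Every $\varepsilon$-Lipschitz map satisfies \eqref{eq:approx}, so the example $\phi(\mu)=\varepsilon W_2(\mu,\delta_{\bar\mu})$ shows that the bound is sharp up to the value of $C$.

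\begin{example}[Linearized optimal transport]
The obvious multivariate version of $\Delta^\lambda$ takes $\phi(\mu)\in L^2(\lambda;\R^p)$ to be the optimal map from an absolutely continuous reference $\lambda$ to $\mu$. Here $\|\phi(\mu)-\phi(\delta_{\bar\mu})\|=W_2(\mu,\delta_{\bar\mu})$. Hence $\varepsilon\ge1/C$ for every reference and every $p\ge2$, whereas $\varepsilon=0$ is attained when $p=1$.
\end{example}

\section{Outcomes in a General Metric Space}\label{sec:general}

Now let $\M$ be any metric space satisfying Assumption~\ref{as:exist}. It may be an outcome space or the ground space of Theorem~\ref{thm:main}. On a product of a Hilbert space with another space, with squared distances added, the first coordinate is collapsible. The next theorem gives a converse.

\begin{theorem}\label{thm:split}
Let $\phi$ be a $1$-Lipschitz map from $\M$ to a Hilbert space $\mathbb H$, and put
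\[
\rho(x,y)=\{d^2(x,y)-\|\phi(x)-\phi(y)\|^2\}^{1/2}.
\]
Then $\phi$ is collapsible if and only if $\rho$ is a pseudometric and the isometric embedding $x\mapsto(\phi(x),x)$ of $\M$ into $\mathbb H\times(\M,\rho)$ sends barycentres to barycentres.
\end{theorem}

\begin{remark}
Splitting theorems for functions that are affine along geodesics are known under a curvature bound from above or below \citep{AB,LS,LangeStadler}. The last two papers also produce one canonical factor for all such functions, which we do not claim. Without a curvature bound, affinity leads only to normed spaces \citep{HL}. Theorem~\ref{thm:split} shows that desideratum (d) can replace the curvature bound.
\end{remark}

For faithful contrasts no regularity is needed.

\begin{theorem}\label{thm:flat}
The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\M$ has a faithful collapsible contrast;
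\item whenever $b$ is a barycentre of $P$, the populations $(1-t)Q+tP$ and $(1-t)Q+t[b]$ have a common barycentre, for every population $Q$ and every $t\in(0,1)$;
\item $\M$ is isometric to a convex subset of a Hilbert space.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (ii) says that a stratum may be replaced by its barycentre. It is a special case of the law of iterated Fr\'echet expectations in Assumption 3.2(i) of \citet{Kurisu}. They verify that assumption for several flat spaces, and Theorem~\ref{thm:flat} shows that no other space satisfies it for all random objects. The theorem is a metric counterpart of the characterization of squared error among symmetric losses by \citet{Savage}. For the failure of associativity on curved manifolds, see \citet{EM}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The restriction to an interval in \citet{LKW} is forced by their desiderata. On any other ground space, a study of distributional shape must give one of them up. It may keep (d) by reporting $\E\,\phi\{Y(1)\}-\E\,\phi\{Y(0)\}$ for a chosen feature map $\phi$, which is then not a comparison of Wasserstein barycentres. It may instead keep (c), and lose both the individual-level interpretation and exact unbiasedness. Estimation at the parametric rate can still be possible under regularity conditions \citep{LPRS}.

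Our results concern the $W_2$ barycentre and nonparametric models. Restricted families of outcomes may be flat even when $\W(\X)$ is not. We do not know whether Theorem~\ref{thm:robust} has an analogue over trees and manifolds.

\begin{thebibliography}{99}\small
\bibitem[Agueh and Carlier(2011)]{AC} Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43.
\bibitem[Alexander and Bishop(2005)]{AB} Alexander, S. B. and Bishop, R. L. (2005). A cone splitting theorem for Alexandrov spaces. \emph{Pacific J. Math.} 218.
\bibitem[Ambrosio et al.(2005)]{AGS} Ambrosio, L., Gigli, N. and Savar\'e, G. (2005). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.
\bibitem[Andoni et al.(2018)]{ANN} Andoni, A., Naor, A. and Neiman, O. (2018). Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51.
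\bibitem[arXiv:2612.35447(2026)]{MetricConvex} arXiv:2612.35447 (2026). The metric and convex structures of Wasserstein spaces. Preprint.
\bibitem[Bellini et al.(2021)]{Bellini} Bellini, F., Koch-Medina, P., Munari, C. and Svindland, G. (2021). Law-invariant functionals that collapse to the mean. \emph{Insurance Math. Econom.} 98.
\bibitem[Cavagnari et al.(2023)]{CSS} Cavagnari, G., Savar\'e, G. and Sodini, G. E. (2023). A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.
\bibitem[\'Emery and Mokobodzki(1991)]{EM} \'Emery, M. and Mokobodzki, G. (1991). Sur le barycentre d'une probabilit\'e dans une vari\'et\'e. \emph{S\'eminaire de Probabilit\'es XXV}.
\bibitem[Greenland et al.(1999)]{GRP} Greenland, S., Robins, J. M. and Pearl, J. (1999). Confounding and collapsibility in causal inference. \emph{Statist. Sci.} 14.
\bibitem[Halmos(1946)]{Halmos} Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17.
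\bibitem[Hitzelberger and Lytchak(2007)]{HL} Hitzelberger, P. and Lytchak, A. (2007). Spaces with many affine functions. \emph{Proc. Amer. Math. Soc.} 135.
\bibitem[Kloeckner(2010)]{Kloeckner} Kloeckner, B. (2010). A geometric study of Wasserstein spaces: Euclidean spaces. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 9.
\bibitem[Kurisu et al.(2024)]{Kurisu} Kurisu, D., Zhou, Y., Otsu, T. and M\"uller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604, revised version.
\bibitem[Lange and Stadler(2018)]{LangeStadler} Lange, C. and Stadler, S. (2018). Affine functions on Alexandrov spaces. \emph{Math. Z.} 289.
\bibitem[Le Gouic and Loubes(2017)]{LL} Le Gouic, T. and Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. \emph{Probab. Theory Related Fields} 168.
\bibitem[Le Gouic et al.(2019)]{LPRS} Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2019). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. arXiv:1908.00828.
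\bibitem[Letrouit and M\'erigot(2026)]{LM} Letrouit, C. and M\'erigot, Q. (2026). Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.
\bibitem[Lin et al.(2021)]{LKW} Lin, Z., Kong, D. and Wang, L. (2021). Causal inference on distribution functions. arXiv:2101.01599.
\bibitem[Lytchak and Schroeder(2007)]{LS} Lytchak, A. and Schroeder, V. (2007). Affine functions on CAT($\kappa$)-spaces. \emph{Math. Z.} 255.
\bibitem[Rosenblatt(1985)]{Rosenblatt} Rosenblatt, J. (1985). Translation-invariant linear forms on $L_p(G)$. \emph{Proc. Amer. Math. Soc.} 94.
\bibitem[Savage(1971)]{Savage} Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \emph{J. Amer. Statist. Assoc.} 66.
\bibitem[Schoenberg(1938)]{Schoenberg} Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44.
\bibitem[Shin et al.(2024)]{Shin} Shin, H.-Y., Kim, K., Lee, K. and Oh, H.-S. (2024). Absolute average and median treatment effects as causal estimands on metric spaces. arXiv:2407.03726.
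\bibitem[Song and Zhang(2026)]{Song} Song, Z. and Zhang, Z. (2026). Causal inference in metric spaces via distance profiles. arXiv:2610.33491.
\end{thebibliography}

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

The lemmas cited below are proved in Section~\ref{sec:lemmas}, independently of the theorems. Fix $o\in\X$. Write $B(x,r)$ for a closed ball and $\mathcal K_R$ for the compact set of distributions supported in $B(o,R)$. An \emph{$N$-point measure} is a measure $N^{-1}\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed.

\section{Proof of Theorem~\ref{thm:main}}

Let $\phi$ be continuous and of degree at most $m$. Symmetrize its kernel $h$ and extend it multilinearly to finitely supported signed measures on $\W(\X)$. Put $\Phi(P)=h(P,\dots,P)$. By Lemma~\ref{lem:unique}, $\Phi(P)=\phi(\beta)$ for \emph{every} barycentre $\beta$ of every population $P$.

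\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $k$ is continuous and collapsible in each argument. Lemma~\ref{lem:ground}(ii), applied one argument at a time, gives $|k(x_1,\dots,x_m)|\le C_k\prod_i\{1+2d(o,x_i)\}$. Along a convergent sequence $\mu_n$ in $\W(\X)$, the function $k$ is therefore bounded in $L^2(\mu_n^{\otimes m})$. By uniform integrability, the right side of \eqref{eq:rep} is continuous on $\W(\X)$. The same lemma and Fubini's theorem give
\[
\int k\dd\mu^{\otimes m}=k(x,\dots,x),\qquad
\int k\dd\beta^{\otimes m}=\int k\dd\Big(\sum_jw_j\nu_j\Big)^{\otimes m},
\]
where $x$ is a centre of $\mu$ and $\beta$ is a barycentre of $\sum_jw_j[\nu_j]$. The first identity shows that \eqref{eq:rep} implies (ii). The second shows that \eqref{eq:rep} has degree at most $m$, with kernel $\int k\dd\nu_1\cdots\mathrm d\nu_m$.

Conversely, let $\phi$ have degree at most $m$. If $\X$ has no cut point, Claims~\ref{cl:linear} and~\ref{cl:coll} give \eqref{eq:rep} for compactly supported $\mu$, and continuity extends it to $\W(\X)$. If $\X$ has a cut point, $\phi$ is constant by Claim~\ref{cl:const}. This gives \eqref{eq:rep} with constant $k$ and proves (iii).
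\end{proof}

\begin{claim}\label{cl:cont}
The kernel $h$ is continuous on $\mathcal K_R^m$ for every $R$.
\end{claim}
\begin{proof}
By polarization,
\begin{equation}\label{eq:polar}
h(\nu_1,\dots,\nu_m)=\frac1{m!}\sum_{\emptyset\ne S\subset\{1,\dots,m\}}(-1)^{m-|S|}\,|S|^m\,\Phi\Big(\frac1{|S|}\sum_{j\in S}[\nu_j]\Big).
\end{equation}
Fix $S$ and let the $\nu_j$ converge in $\mathcal K_R$. The corresponding barycentres lie in $\mathcal K_{2R}$ by Lemma~\ref{lem:coupling}, and each of their limit points is a barycentre of the limiting population. The continuous function $\phi$ takes the same value at all such barycentres. Hence each term of \eqref{eq:polar} converges to the correct limit.
\end{proof}

\begin{claim}\label{cl:anchor}
Let $\mu,\nu_1,\dots,\nu_r$ be compactly supported, and let $\tau=\sum_j\tau_j[\nu_j]$ with $\sum_j\tau_j=0$. Suppose that for some $\eta>0$,
\[
\sum_j\tau_jW_2^2(\beta,\nu_j)=0\qquad\text{whenever }W_\infty(\beta,\mu)\le\eta.
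\]
Then $h(\tau,\xi_2,\dots,\xi_m)=0$ for all compactly supported distributions $\xi_2,\dots,\xi_m$.
\end{claim}
\begin{proof}
Let $S$ be the finite set consisting of $\mu$, the $\nu_j$ and the $\xi_i$. Let $\mathcal O$ be the set of populations with support exactly $S$ and weight greater than $1-t_0$ at $\mu$. By Lemma~\ref{lem:coupling}, for small $t_0>0$ all barycentres of all members of $\mathcal O$ lie in $\{\beta:W_\infty(\beta,\mu)\le\eta\}$.

If $P\in\mathcal O$, then $P+t\tau\in\mathcal O$ for small $t$. The functions $F_P$ and $F_{P+t\tau}$ agree on a set containing all minimizers of both, so they have the same minimizers. Thus $\Phi(P+t\tau)=\Phi(P)$, and differentiation gives $h(\tau,P,\dots,P)=0$. This homogeneous polynomial in $P\in\R^S$ vanishes on the open cone generated by $\mathcal O$, hence identically. Polarization finishes the proof.
\end{proof}

\begin{claim}\label{cl:linear}
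Suppose that $\X$ has no cut point, and put $k(x_1,\dots,x_m)=h(\delta_{x_1},\dots,\delta_{x_m})$. Then $k$ is continuous and symmetric, and $h(\nu_1,\dots,\nu_m)=\int k\dd\nu_1\cdots\mathrm d\nu_m$ for compactly supported $\nu_1,\dots,\nu_m$.
\end{claim}
\begin{proof}
Fix compactly supported $\xi_2,\dots,\xi_m$ and $N\ge2$. Put $\psi=h(\cdot,\xi_2,\dots,\xi_m)$ and $f(x_1,\dots,x_N)=\psi(N^{-1}\sum_i\delta_{x_i})$. Both $f$ and $k$ are symmetric, and they are continuous by Claim~\ref{cl:cont}. Fix distinct points $y,y',x_3,\dots,x_N$, and write $A=\{x_3,\dots,x_N\}$ and $G(u,v)=f(u,v,x_3,\dots,x_N)$.

Let $u\notin A\cup\{y,y'\}$. The points reachable from $y$ by finitely many geodesics avoiding $u$ form an open and closed subset of the connected set $\X\setminus\{u\}$. So such a path $\Gamma$ joins $y$ to $y'$. Take any $u'$ with $d(u,u')<d(u,\Gamma\cup A)$, and any $v\in\Gamma\setminus A$. For all $v'$ close enough to $v$, the four tuples
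\[
(u\text{ or }u',\ v\text{ or }v',\ x_3,\dots,x_N)
\]
are aligned with $(u,v,x_3,\dots,x_N)$ in the sense of Lemma~\ref{lem:align}. This is immediate when $v'=v$, and alignment is an open condition. By \eqref{eq:align}, the alternating sum of the four $N$-point measures, regarded as a signed measure on $\W(\X)$, satisfies the hypothesis of Claim~\ref{cl:anchor}. Hence
\[
G(u',v')-G(u,v')=G(u',v)-G(u,v).
\]
Along $\Gamma$, the continuous function $G(u',\cdot)-G(u,\cdot)$ is therefore locally constant except at the finitely many visits to $A$. So it takes the same value at $y$ and $y'$.

It follows that $G(\cdot,y)-G(\cdot,y')$ is constant near $u$. This function is continuous and locally constant off a finite set. It is thus constant along every geodesic, and so on $\X$. As $\X$ has no isolated points, continuity removes the requirement that $y,y',x_3,\dots,x_N$ be distinct.

By symmetry, the increments of $f$ in one coordinate do not depend on any other coordinate. Hence $f(x_1,\dots,x_N)=\sum_ie(x_i)$ for some function $e$, and the diagonal gives $e(x)=\psi(\delta_x)/N$. Thus $\psi(\nu)=\int\psi(\delta_x)\dd\nu(x)$ for all $N$-point measures. By Claim~\ref{cl:cont} this holds for all compactly supported $\nu$. Now apply it in each argument of $h$.
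\end{proof}

\begin{claim}\label{cl:coll}
The function $k$ of Claim~\ref{cl:linear} is collapsible in each argument.
\end{claim}
\begin{proof}
Fix $z_2,\dots,z_m$ and put $g=k(\cdot,z_2,\dots,z_m)$. Given $b\in\X$, list the distinct points of $\{b,z_2,\dots,z_m\}$ as $x_1=b,x_2,\dots,x_N$. Put $r(b)=\min_{i\ge2}d(b,x_i)$, with $r(b)=\infty$ if $N=1$. Let $Q$ be a population on $\X$ with barycentre $b$ whose atoms are at distance less than $r(b)$ from $b$.

Take $\mu=\sum_ia_i\delta_{x_i}$ with arbitrary positive weights summing to one, and let $P_t$ be as in Lemma~\ref{lem:align}(ii). That lemma and Claim~\ref{cl:linear} give, for small $t>0$,
\[
\phi(\mu)=\Phi(P_t)=\int k\dd\{\mu+ta_1(Q-\delta_b)\}^{\otimes m}.
\]
Differentiating at $t=0$, we find that $k$ has integral zero against $(Q-\delta_b)\otimes\mu^{\otimes(m-1)}$. Polarization in the weights $a_i$ gives $\int g\dd Q=g(b)$. Lemma~\ref{lem:ground}(i) now applies.
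\end{proof}

We turn to cut points. Given a point $c$ and a partition of $\X\setminus\{c\}$ into nonempty open sets $U_-$ and $U_+$, define the \emph{signed distance} by $s=\pm d(c,\cdot)$ on $U_\pm$ and $s(c)=0$. A geodesic starting at $c$ stays on one side, and a geodesic between the sides passes through $c$. Thus
\begin{equation}\label{eq:sides}
d(u,v)=s(v)-s(u)\qquad(u\in U_-,\ v\in U_+),
\end{equation}
and $s$ is $1$-Lipschitz.

\begin{claim}\label{cl:cut}
If $\X$ has a cut point, then $c$ and $U_\pm$ can be chosen so that the level set $\{s=r\}$ has at least two points for arbitrarily small $r>0$.
\end{claim}
\begin{proof}
Start with any choice, and suppose that $s$ is injective. Of two points on the same side, the one nearer to $c$ then lies on a geodesic from $c$ to the other. With \eqref{eq:sides}, this makes $s$ an isometry onto an interval, which is excluded.

So, after exchanging the sides if necessary, some positive level set has two points. Let $r_*\ge0$ be the infimum of such levels. The set $\{s=r_*\}$ is a single point $c'$. This is clear if $r_*=0$. If $r_*>0$, geodesics from $c$ to any two points of this set agree at all earlier times, so their endpoints agree. Now use $c'$ with the sides $\{s<r_*\}$ and $\{s>r_*\}$. On the latter, $d(c',\cdot)=s-r_*$, so this choice has the required property.
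\end{proof}

\begin{claim}\label{cl:const}
If $\X$ has a cut point, then $\phi$ is constant.
\end{claim}
\begin{proof}
Choose $c$ as in Claim~\ref{cl:cut}. The interval $I=s(\X)$ has $0$ in its interior. By properness and the Arzel\`a--Ascoli theorem, each closed set $U_\pm\cup\{c\}$ contains a longest geodesic or a geodesic ray from $c$. By \eqref{eq:sides}, the two join to an isometric map $\gamma:I\to\X$ with $s\circ\gamma=\mathrm{id}$.

\emph{Step 1: $h$ depends only on signed distances.} Let $\pi_+$ equal $\gamma\circ s$ on $U_+$ and the identity elsewhere. By \eqref{eq:sides}, $d(u,\pi_+(z))=d(u,z)$ for all $u\in U_-$ and $z\in\X$. Hence $W_2(\beta,\nu)=W_2(\beta,(\pi_+)_\#\nu)$ whenever $\nu$ is finitely supported and $\beta$ is concentrated on $U_-$. Apply Claim~\ref{cl:anchor} with $\mu$ a point mass in $U_-$, and then repeat with the sides exchanged. It follows that, on finitely supported arguments, $h$ is unchanged when any argument $\nu$ is replaced by $(\gamma\circ s)_\#\nu$.

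\emph{Step 2: reduction to a polynomial.} Fix $N$. For $q$ in the convex set $I^N_\uparrow=\{q\in I^N:q_1\le\dots\le q_N\}$, put $\omega_q=N^{-1}\sum_i\delta_{\gamma(q_i)}$ and $\Psi(q)=\phi(\omega_q)$. We have $W_2(\beta,\omega_q)\ge W_2(s_\#\beta,s_\#\omega_q)$, with equality when $\beta$ is concentrated on $\gamma(I)$. Barycentres on the line average quantile functions. Therefore $\omega_{\bar q}$, with $\bar q=\sum_lw_lq^l$, is a barycentre of $\sum_lw_l[\omega_{q^l}]$.

So $\Psi(\sum_lw_lq^l)$ is a polynomial in $w$. Hence $\Psi$ is a polynomial on every nondegenerate simplex in $I^N_\uparrow$. By connectedness of the interior and continuity, it is a single polynomial on $I^N_\uparrow$. With Step 1, every population $P$ of $N$-point measures satisfies
\begin{equation}\label{eq:Psi}
\Phi(P)=\Psi\{\bar q(P)\},
\end{equation}
where $\bar q(P)$ is the $P$-average of the sorted vectors of signed distances.

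\emph{Step 3: the polynomial is constant.} Choose $z\ne z'$ with $s(z)=s(z')=r>0$, where $r$ is so small that $\pm5r$ are interior to $I$. Let $Q_1=(\delta_z+\delta_{z'})/2$, and let $b_t$ be a barycentre of $Q_t=(1-t)\delta_c+tQ_1$ in $\X$. If $s(b_t)=tr$ for all $t\in(0,1)$, then Lemma~\ref{lem:degiorgi} gives $r^2-V(Q_1)=r^2$, which is false since $z\ne z'$. So for some $t$, the pair $Q=Q_t$, $b=b_t$ satisfies
\[
\kappa=\int s\dd Q-s(b)\ne0.
\]
Also $d(b,c)\le F_Q(b)^{1/2}+F_Q(c)^{1/2}\le2r$, so the atoms of $Q$ are within $3r$ of $b$.

Fix $j\le N$, and choose $q_1<\dots<q_{j-1}<-5r$ and $5r<q_{j+1}<\dots<q_N$ in $I$. The points $\gamma(q_i)$, $i\ne j$, are farther than $3r$ from $b$. Apply Lemma~\ref{lem:align}(ii) to the $N$-point measure on these points and $b$, with $b$ in the role of $x_1$. By \eqref{eq:Psi},
\[
\Psi(q_1,\dots,q_{j-1},\,s(b)+t\kappa,\,q_{j+1},\dots,q_N)
\]
is constant for small $t>0$. Being a polynomial in $t$, it is constant for all $t$. The other coordinates range over a set with nonempty interior, so $\Psi$ does not depend on its $j$th coordinate. As $j$ was arbitrary, $\Psi$ is constant.

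By \eqref{eq:Psi}, $\phi(\nu)=\phi(\delta_c)$ for every $N$ and every $N$-point measure $\nu$. These measures are dense in $\W(\X)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}

Let $b$ be any barycentre of a population $P$ with at most two atoms. Apply \eqref{eq:approx} to $(1-t)[b]+tP$, whose unique barycentre is $b$ by Lemma~\ref{lem:unique}, and let $t\uparrow1$. This shows that \eqref{eq:approx} holds for $b$ and $P$.

By translation we may assume $\bar\mu=0$. For $U\in L^2([0,1];\R^p)$, put $f(U)=\phi(\mathrm{law}\,U)-\phi(\delta_0)$. We write $\approx$ when two sides differ by at most an absolute constant times $\varepsilon$ times the sum of the $L^2$ norms of the variables involved.

\emph{Orthogonal sums.} Suppose that $U$ and $U'$ take values in orthogonal subspaces. Every coupling of $2U$ and $2U'$ has the same cost, so their laws are at distance $2\|U-U'\|_{L^2}$. The law of $U+U'$ is within half of this distance of each. By \eqref{eq:two}, it is a barycentre of the two laws with equal weights. Hence $2f(U+U')\approx f(2U)+f(2U')$. Taking $U'=0$ gives $f(2U)\approx2f(U)$ for every $U$, and therefore
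\begin{equation}\label{eq:add}
f(U+U')\approx f(U)+f(U').
\end{equation}

\emph{Arbitrary sums.} Let $L$ be a subspace of dimension at most $p/2$, and let $J:L\to L^\perp$ be a linear isometry. Let $U$ and $U'$ be $L$-valued, with any joint law. The variables $U+JU$ and $U'-JU'$ take values in orthogonal subspaces, and their sum is $(U+U')+J(U-U')$. Applying \eqref{eq:add} to both decompositions gives
\begin{equation}\label{eq:four}
f(U+U')+f\{J(U-U')\}\approx f(U)+f(JU)+f(U')+f(-JU').
\end{equation}
The case $U'=U$ yields $f(JU)+f(-JU)\approx0$ for every $L$-valued $U$. Add \eqref{eq:four} to the same relation with $U$ and $U'$ exchanged. The terms containing $J$ cancel in pairs, up to the permitted error. So \eqref{eq:add} holds for all $L$-valued $U$ and $U'$.

\emph{Centred variables.} We use a spectral gap, as in the theory of invariant linear forms \citep{Rosenblatt}. Let $\theta_1,\theta_2:[0,1]\to[0,1]$ read off the odd and the even binary digits, so that they are independent and uniform. On centred $L$-valued variables, the operator $TS=(S\circ\theta_1+S\circ\theta_2)/2$ has norm $2^{-1/2}$. For such a variable $Z$, put $S=\sum_{n\ge0}T^nZ$. Then
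\[
\|S\|_{L^2}\le4\|Z\|_{L^2},\qquad 2S=2Z+S\circ\theta_1+S\circ\theta_2.
\]
Each $S\circ\theta_i$ has the law of $S$, so $2f(S)\approx2f(Z)+2f(S)$. Hence $\|f(Z)\|\le C'\varepsilon\|Z\|_{L^2}$ with $C'$ absolute.

Finally, for $p\ge2$ the space $\R^p$ is an orthogonal sum of at most three subspaces of dimension at most $p/2$. Decompose a variable with law $\mu$ accordingly and use \eqref{eq:add}. \qed

\section{Proofs of Theorems~\ref{thm:split} and~\ref{thm:flat}}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\phi$ be collapsible, let $b$ be a barycentre of $P$, and let $z\in\M$. A barycentre $b_t$ of $(1-t)[z]+tP$ satisfies $\phi(b_t)-\phi(z)=t\{\phi(b)-\phi(z)\}$ by Lemma~\ref{lem:unique}. So $d(b_t,z)\ge t\|\phi(b)-\phi(z)\|$, and Lemma~\ref{lem:degiorgi} gives
\[
F_P(z)-F_P(b)\ge\|\phi(z)-\phi(b)\|^2=\int\big\{\|\phi(z)-\phi(y)\|^2-\|\phi(b)-\phi(y)\|^2\big\}\dd P(y).
\]
Equivalently,
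\begin{equation}\label{eq:rho}
\int\rho^2(z,y)\dd P(y)\ge\int\rho^2(b,y)\dd P(y).
\end{equation}
For $P=(1-t)[x]+t[y]$, the right side equals $V(P)-t(1-t)\|\phi(x)-\phi(y)\|^2$. By \eqref{eq:two}, this is at least $t(1-t)\rho^2(x,y)$. Hence
\[
\rho^2(x,y)\le\inf_{0<t<1}\Big\{\frac{\rho^2(z,x)}{t}+\frac{\rho^2(z,y)}{1-t}\Big\}=\{\rho(z,x)+\rho(z,y)\}^2,
\]
and $\rho$ is a pseudometric. Barycentres in the product are computed coordinatewise, so \eqref{eq:rho} and $\phi(b)=\int\phi\dd P$ show that $(\phi(b),b)$ is one. Conversely, the first coordinate of a barycentre in the product is $\int\phi\dd P$, which gives collapsibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Under (iii), the difference $y_1-y_0$ gives (i). Under (i), Proposition~\ref{prop:reduce} gives an injective collapsible $\phi$. By Lemma~\ref{lem:unique}, it takes the same value at barycentres of the two populations in (ii), so these barycentres coincide.

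Assume (ii), and let $b_P$ be a barycentre of $P$. Apply Lemma~\ref{lem:degiorgi} to $P$ and to $[b_P]$, using common barycentres $b_t$. This gives $F_P(z)=V(P)+d^2(z,b_P)$ for all $z$. Using this identity twice,
\[
\int d^2\dd(P\otimes Q)=V(P)+V(Q)+d^2(b_P,b_Q).
\]
Hence $\int d^2\dd(P-Q)^{\otimes2}=-2d^2(b_P,b_Q)\le0$. A metric space embeds isometrically in a Hilbert space if $\int d^2\dd\sigma^{\otimes2}\le0$ for all finitely supported signed $\sigma$ of total mass zero \citep{Schoenberg}. So regard $\M$ as a subset of a Hilbert space, and let $\bar y$ be the linear mean of $P$. Then
\[
V(P)=F_P(b_P)=\|b_P-\bar y\|^2+\tfrac12\int d^2\dd P^{\otimes2}=\|b_P-\bar y\|^2+V(P).
\]
Thus $\bar y=b_P\in\M$, and $\M$ is convex.
\end{proof}

\section{Proofs of the Propositions and Corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
For the first statement, take one potential outcome to be constant. Next let $D$ be collapsible. Given any finitely supported joint law and any barycentres $b_1,b_0$ of its marginals, mix the law equally with the point mass at $(b_1,b_0)$. The mixture is admissible by Lemma~\ref{lem:unique}. It follows that $\E\,D\{Y(1),Y(0)\}=D(b_1,b_0)$ under the original law, so this expectation depends only on the marginals.

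Fix $y_*\in\M$. The uniform laws on $\{(y_1,y_0),(y_*,y_*)\}$ and $\{(y_1,y_*),(y_*,y_0)\}$ have the same marginals, so $D(y_1,y_0)=D(y_1,y_*)+D(y_*,y_0)$. Setting $y_1=y_0$ gives $D(y_*,\cdot)=-D(\cdot,y_*)$. Take $\phi=D(\cdot,y_*)$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
The map $\mu\mapsto\mu^{-1}\circ\lambda$ is an isometry onto a convex subset of $L^2(\lambda)$, where barycentres are linear means. Collapsible functions are thus the affine maps on this set. Each extends to its affine hull, and Proposition~\ref{prop:reduce} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
Compose $D$ with continuous linear functionals and apply Theorem~\ref{thm:main} to each argument. A branch point of a tree is a cut point. On a closed manifold, a continuous collapsible function is bounded, and by Lemma~\ref{lem:ground}(i) it is affine along every complete Riemannian geodesic. It is therefore constant, and so is $k$ in \eqref{eq:rep}. In both cases $D(\mu_1,\mu_0)=D(\mu_0,\mu_0)=0$.
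\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Under (i), the map $\Delta^\lambda$ gives (ii). Also, $W_2^2(\mu_1,\mu_0)$ is the expected inner product of the individual effect maps of two independent units, which gives (iii). Each of (ii) and (iii) implies (iv). If (i) fails, Corollary~\ref{cor:blind} gives $D(\mu,\delta_x)=0$ for every $\mu$ with centre $x$, so (iv) fails.
\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

In any metric space, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:two}
(1-t)d^2(z,x)+t\,d^2(z,y)\ge t(1-t)d^2(x,y),\qquad 0\le t\le1.
\end{equation}
Equality holds when $d(x,z)=t\,d(x,y)$ and $d(z,y)=(1-t)d(x,y)$. Such a point $z$ is therefore a barycentre of $(1-t)[x]+t[y]$.

\begin{lemma}\label{lem:unique}
If $b$ is a barycentre of $P$, it is the unique barycentre of $(1-t)[b]+tP$ for $0\le t<1$. Consequently \eqref{eq:degree} extends to every barycentre of every population.
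\end{lemma}
\begin{proof}
The point $b$ minimizes $F_P$ and uniquely minimizes $d^2(\cdot,b)$. The polynomial $t\mapsto\int h\dd\{(1-t)[b]+tP\}^{\otimes m}$ thus equals $\phi(b)$ on $[0,1)$, and hence at $t=1$.
\end{proof}

The next lemma is De Giorgi's formula for the Moreau--Yosida approximation \citep[Section 3.1]{AGS}, applied to $F_P$.

\begin{lemma}\label{lem:degiorgi}
For each $t\in(0,1)$, let $b_t$ be any barycentre of $(1-t)[z]+tP$. Then
\[
F_P(z)-V(P)=\int_0^1\frac{d^2(b_t,z)}{t^2}\dd t.
\]
\end{lemma}
\begin{proof}
Put $G(a)=\min_x\{F_P(x)+a\,d^2(x,z)\}$ for $a\ge0$. For $a>0$ the minimum is attained at $x_a=b_{1/(1+a)}$. The function $G$ is concave with supergradient $d^2(x_a,z)$ at $a$. If $b$ is a barycentre of $P$, then $V(P)\le G(a)\le V(P)+a\,d^2(b,z)$, so $G(0+)=V(P)$. Also $F_P(x_a)\le G(a)\le F_P(z)$ and $d^2(x_a,z)\le F_P(z)/a$, so $G(\infty)=F_P(z)$. Thus $F_P(z)-V(P)=\int_0^\infty d^2(x_a,z)\dd a$. Substitute $t=1/(1+a)$.
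\end{proof}

The first assertion below is the standard multi-marginal description of barycentres \citep{AC,LL}.

\begin{lemma}\label{lem:coupling}
Let $\beta$ be a barycentre of $P=\sum_jw_j[\nu_j]$ in $\W(\X)$, with all $w_j>0$. There is a coupling $Z\sim\beta$, $Z_j\sim\nu_j$ under which $Z$ is almost surely a barycentre of $\sum_jw_j\delta_{Z_j}$ in $\X$. If all $\nu_j\in\mathcal K_R$, then $\beta\in\mathcal K_{2R}$ and $W_\infty(\beta,\nu_1)\le2R\{(1-w_1)/w_1\}^{1/2}$.
\end{lemma}
\begin{proof}
Glue optimal couplings of $\beta$ with each $\nu_j$. Fix $z\in\X$. If the event $\sum_jw_jd^2(z,Z_j)<\sum_jw_jd^2(Z,Z_j)$ had positive probability, replacing $Z$ by $z$ on it would decrease $F_P$. Letting $z$ range over a countable dense set proves the first assertion.

Now let all $\nu_j\in\mathcal K_R$. Comparing $Z$ with $o$ gives $\sum_jw_jd^2(Z,Z_j)\le R^2$, so $d(Z,o)\le2R$. Comparing $Z$ with $Z_1$ gives $w_1d^2(Z,Z_1)\le(1-w_1)(2R)^2$.
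\end{proof}

\begin{lemma}\label{lem:align}
Let $\mu=\sum_{i=1}^Na_i\delta_{x_i}$, with distinct $x_i$ and positive $a_i$ summing to one. Call $(y_1,\dots,y_N)$ \emph{aligned} with $(x_1,\dots,x_N)$ if $d(x_i,y_i)<d(x_i,y_l)$ for all $l\ne i$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Given finitely many aligned tuples, there is $\eta>0$ such that every $\beta$ with $W_\infty(\beta,\mu)\le\eta$ has a unique decomposition $\beta=\sum_ia_i\beta_i$, with $\beta_i$ a probability measure on $B(x_i,\eta)$, and for each of the tuples
\begin{equation}\label{eq:align}
W_2^2\Big(\beta,\sum_ia_i\delta_{y_i}\Big)=\sum_ia_i\int d^2(\cdot,y_i)\dd\beta_i.
\end{equation}
\item Let $Q$ be a population on $\X$ with barycentre $x_1$, whose atoms $y$ satisfy $d(x_1,y)<d(x_1,x_i)$ for all $i\ge2$. Put $\nu_y=a_1\delta_y+\sum_{i\ge2}a_i\delta_{x_i}$. Then, for all small $t>0$, $\mu$ is a barycentre of
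\[
P_t=(1-t)[\mu]+t\sum_yQ(\{y\})\,[\nu_y].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $\eta$ so small that the balls $B(x_i,\eta)$ are disjoint and that, for each tuple, $y_i$ is the nearest of $y_1,\dots,y_N$ to every point of $B(x_i,\eta)$. The $i$th ball has $\beta$-mass $a_i$. Sending each point to its nearest atom is then a feasible plan, hence an optimal one.

(ii) The tuples $(x_1,\dots,x_N)$ and $(y,x_2,\dots,x_N)$ are aligned. Take $\eta$ from (i). By Lemma~\ref{lem:coupling}, for small $t$ every barycentre $\beta$ of $P_t$ has $W_\infty(\beta,\mu)\le\eta$. Then \eqref{eq:align} gives
\[
F_{P_t}(\beta)\ge t\,a_1\int F_Q\dd\beta_1\ge t\,a_1F_Q(x_1)=F_{P_t}(\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ground}
Let $g:\X\to\R$ be continuous.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that each $b\in\X$ has a radius $r(b)>0$ such that $g(b)=\int g\dd Q$ for every population $Q$ with barycentre $b$ and atoms at distance less than $r(b)$ from $b$. Then $g$ is affine along geodesics and collapsible.
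\item Suppose that $g$ is collapsible. Then $|g(x)|\le\{1+2d(o,x)\}\sup_{B(o,1)}|g|$. Moreover, $\int g\dd\mu=g(x)$ for every centre $x$ of $\mu\in\W(\X)$, and $\int g\dd\beta=\sum_jw_j\int g\dd\nu_j$ for every barycentre $\beta$ of $\sum_jw_j[\nu_j]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Restrict $g$ to a geodesic and subtract its chord. By \eqref{eq:two}, the difference has the midpoint property at every interior point for all small radii. A positive maximum would contradict this property at the leftmost maximizer, and likewise for a negative minimum. So $g$ is affine along geodesics.

Let $Q$ be any population with barycentre $b$. Move each atom $y$ to the point $y_t$ at fraction $t\in(0,1)$ along a geodesic from $b$ to $y$, and call the result $Q_t$. By \eqref{eq:two},
\[
d^2(z,y)\le t^{-1}d^2(z,y_t)+(1-t)d^2(b,y),
\]
with equality at $z=b$. Thus $F_{Q_t}(z)-F_{Q_t}(b)\ge t\{F_Q(z)-F_Q(b)\}\ge0$, and $b$ is a barycentre of $Q_t$. For small $t$ we obtain $g(b)=\int g\dd Q_t=(1-t)g(b)+t\int g\dd Q$, so $g(b)=\int g\dd Q$.

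(ii) By Lemma~\ref{lem:unique} and (i), $g$ is affine along geodesics from $o$, which gives the growth bound. Hence $\mu\mapsto\int g\dd\mu$ is continuous on $\W(\X)$. A centre $x$ of $\mu$ is the unique centre of $\mu'=(\mu+\delta_x)/2$. Take finitely supported $Q_n\to\mu'$ in $\W(\X)$. The functions $z\mapsto W_2(\delta_z,Q_n)$ converge uniformly, so by properness their minimizers converge to $x$. Therefore $g(x)=\int g\dd\mu'$, which gives $g(x)=\int g\dd\mu$. Finally, under the coupling of Lemma~\ref{lem:coupling}, $g(Z)=\sum_jw_jg(Z_j)$ almost surely. Taking expectations gives the last assertion.
\end{proof}

\end{document}
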